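# The Approximation Exponent of Vitality Maximization in Simple Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-pairs vitality maximization problem (VIMAX) asks which vertices to delete from a network so that as much flow as possible depends on a key vertex. It is known to be NP-hard. We ask how well it can be approximated in its original setting of simple undirected graphs with unit capacities. Deleting nothing is within a factor $O(n^2)$ of optimal on $n$ vertices. We give a deterministic polynomial-time $O(n^{3/2}\log d)$-approximation, where $d$ is the degree of the key vertex. Under a subexponential-time version of Feige's random AND hypothesis, the exponent $3/2$ is optimal, even for $d=2$. Under the same hypothesis the exponent becomes $2$ once capacities $1$ and $5$ are both allowed. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out the ratio $n^{1-\varepsilon}$ in simple graphs.

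## 1 Introduction

Removing members of a covert organization can force its communications through a leader who would otherwise stay hidden. Martonosi et al. [17] modeled this with edge-disjoint paths in an undirected graph. Paul and Martonosi [19] extended the model to directed, capacitated networks under the name VIMAX. They proved NP-hardness, gave a mixed integer program, and used simulated annealing to find removal sets that raised the key vertex's vitality by as much as 1,373%.

Those results leave open how much of the available vitality an efficient method can guarantee. We study this question when the input records only who is linked to whom, so that there are no capacities or parallel edges.

This restriction might seem harmless, since an edge of small integer capacity can be replaced by parallel paths. But the replacement uses new vertices, and in a simple graph the neighborhoods of many high-degree vertices must overlap. We show that this overlap can always be exploited. It lowers the approximation exponent from $2$ to $3/2$, and a matching reduction shows that the exponent goes no lower. The algorithmic guarantee is unconditional. The matching lower bound rests on an average-case hypothesis.

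Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 presents the lower bounds, and Section 6 concludes. The main proofs are in the appendices.

## 2 Literature review

We first discuss work on vitality, and then the sources of the techniques we use.

### 2.1 Vitality and Its Maximization

All-pairs vitality is the flow centrality of Freeman et al. [11]. Algorithms for computing vitality with respect to one source and sink appear in [2, 3]. Maximizing all-pairs vitality by vertex removal was proposed in [17]. Ovadia [18] proved it NP-hard for undirected unit-capacity graphs, and Paul and Martonosi [19] extended that proof. Both [17] and [19] identify vertices whose removal cannot help. We know of no earlier approximation guarantee or inapproximability bound for the problem on simple graphs.

### 2.2 Cuts and Hardness Techniques

Our analysis uses Gomory–Hu trees [12]. Lemma 5(a) is a version of the familiar fact that small cuts around high-degree vertices of a simple graph have large sides, which is central to the work of Kawarabayashi and Thorup [13].

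Our reductions use Bienstock's theorem on induced cycles through two vertices [5, 15]. As in [19], we attach extra vertices to increase the weight of selected pairs. Lemma 7 combines several known ideas: Feige's passage from random formulas to bicliques [9], randomized graph products [4], tuples of square-root length [7], and Manurangsi's use of bicliques to bound density [16].

## 3 Approximation framework

### 3.1 Definitions

Unless stated otherwise, $G=(V,E)$ is a simple undirected graph with unit capacities and $n$ vertices. The key vertex is $k$, its neighbor set is $K$, and $d=|K|$. We assume $d\ge2$, since otherwise every solution has value zero. We write $N(v)$ and $N[v]$ for open and closed neighborhoods in $G$.

We describe a solution by its *retained set* $P\subseteq V-k$, meaning that all vertices outside $P+k$ are deleted. Let $z_{st}$ denote the maximum $s$–$t$ flow value. The *vitality* of a pair $\{s,t\}\subseteq P$ is
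$$z_{st}(G[P+k])-z_{st}(G[P]),$$
and the pair is *vital* if this is positive. The *value* of $P$ is the sum of the vitalities of its pairs. VIMAX asks for a retained set of maximum value. This is problem (3) of [19], except that counting unordered pairs halves the objective.

Let $\deg_P$ denote degree in $G[P]$. Let $\lambda_P(s,A)$ be the maximum number of edge-disjoint paths in $G[P]$ from $s$ to $A\cap P$, taken to be infinite if $s\in A$. We use Menger's theorem throughout, along with its consequence
$$\lambda_P(y,A)\ge\min\{\lambda_P(y,s),\lambda_P(s,A)\}.\tag{1}$$

### 3.2 A Degree Test for Vitality

**Lemma 1.** *Let $s,c\in P$ be distinct, with $c\in K$. If $\lambda_P(s,K)>\deg_P(c)$, then $\{s,c\}$ is vital.*

*Proof.* Consider any $s$–$c$ cut of $G[P+k]$. If the side of $s$ meets $K$, the cut contains an edge at $k$ and at least $\lambda_P(s,c)$ other edges. Otherwise its size is at least $\lambda_P(s,K)>\deg_P(c)\ge\lambda_P(s,c)$. ∎

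In particular, every pair of retained neighbors of $k$ is vital, so deleting nothing has value at least $\binom d2$. No pair has vitality above $d/2$. Deleting nothing is therefore an $O(n^2/d)$-approximation.

## 4 Approximation Algorithm

Lemma 1 suggests lowering the degree of a neighbor of $k$ while keeping many vertices well connected to $K$. The algorithm tries a polynomial number of ways to do this.

### 4.1 A Greedy Subroutine

The subroutine $\mathrm{Greedy}(s,K',D)$ takes a set $K'\subseteq K$ of size $\kappa$, a vertex $s\notin K'+k$, and an integer $1\le D<\kappa$. Put $T=\lceil4\kappa^2/D\rceil$.

A *contact* is a vertex outside $K'+k$ with a neighbor in $K'$. It is *light* if it has at least $D$ non-neighbors in $K'$, and *heavy* otherwise. A heavy contact has at least two neighbors in $K'$.

Initially $P$ consists of $s$ and all vertices of $V-k$ that are not contacts. While $\lambda_P(s,K')<T$, add either a contact that raises $\lambda_P(s,K')$ by at least two, or a light contact that raises it by at least one. If neither exists, the subroutine fails. If the loop finishes, it returns $P$.

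### 4.2 Candidate Solutions

For each ordered pair of distinct vertices $a,b\in K$, put
$$W=V\setminus(N[b]\cup\{a\}).$$
Form the following retained sets, omitting any whose greedy call fails.

1. The set $V-k$.

2. The sets $(V\setminus N[b])\cup R\cup\{b\}$, for all $R\subseteq N(b)-k$ with $|R|<210$.

3. For each $s\notin K+k$, consider the sets $R\subseteq N(b)\setminus\{a,k\}$ with $s\in W\cup R$ that have one of two forms:
   - $|R|\le5$;
   - for some $q\ge1$, $R$ consists of $s$ and the $q-1$ other vertices of $N(b)\setminus\{a,k\}$ sharing the most neighbors with $s$ in $W$, with ties broken in a fixed order.

   Let $Q$ be the side of $s$ in a minimum $s$–$a$ cut of $G[W\cup R\cup\{a\}]$. Take the three sets
   $$W\cup R\cup\{a,b\},\qquad Q\cup\{a,b\},\qquad Q\cup\mathrm{Greedy}(s,\{a,b\},1).\tag{2}$$

4. For each $s\in W\setminus K$, let $Z(s)$ be the component of $s$ after the bridges of $G[W]$ are removed. Take $Z(s)\cup\mathrm{Greedy}(s,K,D)$ for each $1\le D<d$.

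The algorithm evaluates every candidate by maximum flow computations and returns the best.

**Theorem 1.** *The algorithm runs in polynomial time and is an $O(n^{3/2}\log d)$-approximation for VIMAX on simple undirected graphs.*

*Proof.* See Appendix A. ∎

To see where the exponent comes from, suppose $d=2$. From each vital pair of an optimal solution we choose one endpoint, and we aim to make an $\Omega(1/\sqrt n)$ fraction of these endpoints pass the test of Lemma 1. If the relevant cuts have $O(\sqrt n)$ edges at $b$, many endpoints rely on the same few neighbors of $b$, which we can enumerate. If the cuts have more, the endpoints have degree $\Omega(\sqrt n)$, and simplicity forces many of them to be well connected to each other. The fourth family handles larger $d$, when one pair can have high vitality.

## 5 Hardness of Approximation

We begin with a worst-case bound.

**Theorem 2.** *For every $\varepsilon>0$, it is NP-hard to approximate VIMAX within $n^{1-\varepsilon}$ on simple undirected graphs with $d=2$.*

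*Proof.* See Appendix B. ∎

A *$j$-AND formula* is a list of clauses, each a conjunction of $j$ literals. Its *value* is the largest fraction of clauses satisfied by one assignment. In a random formula, all literals are independent and uniform.

**Hypothesis R.** *For every $\eta>0$ there are arbitrarily large $j$ such that the following holds for all sufficiently large constants $C$. On $j$-AND formulas with $\nu$ variables and $C\nu$ clauses, no randomized algorithm running in time $2^{O(\sqrt\nu)}$ both accepts every formula of value at least $2^{-\eta j}$ with probability at least $2/3$, and rejects a random formula with probability $1-o(1)$.*

Feige [9] introduced the polynomial-time assumption of this kind, and Alon et al. [1] used it with threshold $2^{-c\sqrt j}$. Hypothesis R assumes less about the threshold and more about the running time. As evidence for it, sum-of-squares refutation needs degree $\Omega(\nu)$ in this regime [14]. Some related conjectures on noisy linear equations have recently been refuted [6, 20], but we know of no refutation of this one.

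**Theorem 3.** *Assume Hypothesis R, and let $\varepsilon>0$. Even for $d=2$, no polynomial-time algorithm approximates VIMAX within*

*(a) $n^{3/2-\varepsilon}$ on simple undirected graphs with unit capacities, or*

*(b) $n^{2-\varepsilon}$ on undirected graphs with capacities in $\{1,5\}$.*

*Proof.* See Appendix C. ∎

## 6 Future Work and Conclusions

Theorems 1 and 3 identify $3/2$ as the approximation exponent of VIMAX on simple graphs, subject to Hypothesis R. Three questions remain.

- **Worst-case assumptions.** Under $\mathrm P\ne\mathrm{NP}$ alone, we place the exponent only between $1$ and $3/2$. Our tight reduction passes through a gap between complete and sparse subgraphs. Gaps of this kind can be decided in quasi-polynomial time [10], so NP-hardness would seem to need another route.
- **Removal budgets.** The lower bounds carry over when a limit on the number of deletions is part of the input. The algorithm does not respect such a limit.
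- **Running time.** The second candidate family makes the polynomial very large. A practical algorithm with the same guarantee would be of interest.

## Appendix A. Proof of Theorem 1

There are polynomially many candidates, and each is built with polynomially many flow computations. It remains to bound the ratio. Let $M$ be the best value of a candidate. The first candidate gives $M\ge\binom d2\ge d^2/4$.

### A.1 Four Lemmas

**Lemma 2.** *(a) If $\mathrm{Greedy}(s,K',D)$ returns $P$, then at least $D/2$ vertices $c\in K'$ satisfy*
$$\deg_P(c)\le T+\kappa\quad\text{and}\quad\lambda_P(s,K')\ge\deg_P(c)+2.$$
*(b) The subroutine succeeds if some $X\subseteq V-k$ with $s\in X$ contains at most $\lambda_{X\cup K'}(s,K')-T$ heavy contacts.*

*Proof.* (a) Suppose $i_1$ steps gain exactly one unit and $i_2$ steps gain more. Then $i_1+i_2\le T$. Let $g\ge T$ be the final flow value and put $e=g-i_1-i_2$. Since $e\ge i_2$, we have $i_1+2e\ge T$.

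For $c\in K'$, let $n_c$ count the contacts added in unit-gain steps that are not adjacent to $c$. These contacts are light, so $\sum_c n_c\ge i_1D$. Also $n_c\le i_1$. Hence at least $D/2$ vertices $c$ have $n_c\ge i_1D/(2\kappa)$.

Every neighbor of $c$ in $P$ is $s$, a vertex of $K'-c$, or an added contact. Thus $\deg_P(c)\le\kappa+i_1+i_2-n_c\le T+\kappa$. For the vertices just selected,
$$g-\deg_P(c)\ge e+n_c-\kappa\ge\frac{(2e+i_1)D}{2\kappa}-\kappa\ge\kappa\ge2.$$

(b) Suppose the current set $P$ has flow value $g<T$. Extend $G[P]$ by adding each contact outside $P$ as a new sink, together with its edges to $P$. The vertices of $K'$ are also sinks, and no flow may leave a sink.

Take a maximum family of $s$–$K'$ paths in $G[X\cup K']$ and stop each at its first sink. This gives a flow of value $\lambda_{X\cup K'}(s,K')$ that uses only those new sinks lying in $X$. Discard the other new sinks.

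Now start with a flow of value $g$ to $K'$ and augment it to a maximum flow. Augmenting paths never reduce a sink's inflow, and $K'$ cannot receive more than $g$. So $K'$ still receives $g$, and by hypothesis the new sinks receive more units than there are heavy contacts in $X$.

Therefore some light contact receives at least one unit, or some heavy contact receives at least two. Discard the paths to the other new sinks, and forward that one unit or those two units along the contact's edges to $K'$. This shows that the contact is a permitted next step. ∎

The next two lemmas use the notation $a,b,W,Q$ of Section 4.2.

**Lemma 3.** *Let $s\in Y\subseteq V\setminus\{k,a,b\}$ and $R=Y\cap N(b)$. Suppose that $\mathrm{Greedy}(s,\{a,b\},1)$ succeeds and that $\lambda_{W\cup R}(y,s)\ge|R|+20$ for all $y\in Y$. Then one of the sets in (2) has value at least $|Y|$.*

*Proof.* First suppose $\lambda_{W\cup R\cup\{a\}}(s,a)\ge2$. Take $P=W\cup R\cup\{a,b\}$, so that $\deg_P(b)\le|R|+1$. A subset of $W\cup R$ that splits $Y$ has at least $|R|+20$ boundary edges. One that contains $Y$ has $|R|$ edges to $b$ and at least two other boundary edges. By Lemma 1, $\{y,b\}$ is vital for every $y\in Y$.

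Otherwise at most one edge leaves $Q$ in $G[W\cup R\cup\{a\}]$. Then $Y\subseteq Q$. No path can leave $Q$ and return, so $\lambda_Q(y,s)\ge|R|+20$ for all $y\in Y$.

Let $P_1$ be the greedy set, for which $T=16$. Lemma 2(a) gives $c\in\{a,b\}$ with $\deg_{P_1}(c)\le18$ and $\lambda_{P_1}(s,\{a,b\})\ge\deg_{P_1}(c)+2$. Take $P=Q\cup P_1$, so that $\deg_P(c)\le|R|+19$.

We claim that every $S\subseteq P\setminus\{a,b\}$ meeting $Y$ has more than $\deg_P(c)$ boundary edges. This is immediate if $S$ splits $Y$, so suppose $Y\subseteq S$. Then $S$ has at least $\deg_{P_1}(c)+2$ boundary edges within $G[P_1]$. If $c=a$, adding $Q$ raises the degree of $c$ by at most one. If $c=b$, each additional edge at $c$ comes from $R\setminus P_1$ and is itself an additional boundary edge of $S$. This proves the claim, and Lemma 1 makes every pair $\{y,c\}$ vital. ∎

**Lemma 4.** *Let $R\subseteq N(b)\setminus\{a,k\}$ have five elements, and let $s\in Y\subseteq W$. Suppose each $y\in Y$ has ten edge-disjoint paths in $G[W\cup R]$, two ending at each vertex of $R$. Then one of the sets in (2) has value at least $|Y|$.*

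*Proof.* A cut separating two members of $Y$ has at least three vertices of $R$ on one side. Hence $\lambda_{W\cup R}(y,s)\ge6$ for all $y\in Y$.

Suppose $\lambda_{W\cup R\cup\{a\}}(s,a)\ge3$. By (1), the same holds for each $y\in Y$. In $P=W\cup R\cup\{a,b\}$, a subset of $W\cup R$ containing $y$ and exactly $i$ vertices of $R$ has at least
$$i+\max\{10-2i,\,3\}\ge7$$
boundary edges. Since $\deg_P(b)\le6$, each pair $\{y,b\}$ is vital.

Otherwise at most two edges leave $Q$ in $G[W\cup R\cup\{a\}]$, so $Y\subseteq Q$. At least eight of the ten paths from $y$ stay in $Q$, and they end at four or more vertices of $R$. For $P=Q\cup\{a,b\}$ we obtain $\lambda_P(y,b)\ge4$ and $\deg_P(a)\le3$. Each pair $\{y,a\}$ is vital. ∎

**Lemma 5.** *(a) In a simple graph on at most $n$ vertices, call two vertices equivalent if at least $\delta/4$ edge-disjoint paths join them. At most $2n/\delta$ classes contain a vertex of degree at least $\delta$.*

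*(b) Among any $u$ subsets of size $\delta$ of an $n$-element set, one meets at least $u\delta/(2n)$ of the subsets, counting itself, in at least $\delta^2/(2n)$ elements each.*

*Proof.* (a) Choose such a vertex from each of $p$ classes. Start with the one-part partition of the vertex set. Whenever a part holds two chosen vertices, split it using a cut of size less than $\delta/4$ between them. We end with $p$ parts, each holding one chosen vertex, and fewer than $p\delta/4$ edges between parts. Summing the degrees of the chosen vertices gives $p\delta\le n+p\delta/2$.

(b) By Cauchy–Schwarz, the intersection sizes over all ordered pairs sum to at least $(u\delta)^2/n$. For some subset, its own $u$ intersection sizes therefore sum to at least $u\delta^2/n$. Terms below $\delta^2/(2n)$ contribute at most half of that amount, and every term is at most $\delta$. ∎

### A.2 Choosing Endpoints

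Let $P^*$ be an optimal retained set, and put $K^*=K\cap P^*$ and $h=|K^*|$. Fix an integer $1\le\Delta\le d/2$. We will prove the following.

**Claim.** *Some set of $O(M\sqrt n/\Delta)$ vertices meets every pair of vitality at least $\Delta$ in $P^*$.*

The claim bounds the number of such pairs by $O(Mn^{3/2}/\Delta)$. Summing over $\Delta$ proves Theorem 1.

If $d^2>\Delta\sqrt n$, then $n\le4M\sqrt n/\Delta$ and the claim is trivial. We may therefore assume
$$d^2\le\Delta\sqrt n,\qquad\text{and hence}\qquad h\le d\le\sqrt n.\tag{3}$$

Fix a Gomory–Hu tree of $G[P^*]$. This is a tree on $P^*$ in which, for every pair, removing some tree edge gives the two sides of a minimum cut for that pair [12]. Assign such a cut to each pair of vitality at least $\Delta$. Each side contains at least $\Delta$ vertices of $K^*$, because $k$ could be placed on the opposite side.

Given such a cut, order $K^*$ by the number of cut edges at each vertex, smallest first. Call the first $\lfloor h/2\rfloor$ vertices *low* and the rest *high*. One side contains at least half of the low vertices. Choose the pair's endpoint $s$ on the other side.

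For each chosen vertex $s$, keep one pair $\{s,t\}$ for which it was chosen. Let $X_s$ be the side of $s$ in that pair's cut. At most $d\le2M/\Delta$ chosen vertices lie in $K$, and we set these aside.

For each remaining $s$, at least $h(h-1)/8$ ordered pairs $(a,b)$ have $a$ high, $b$ low and $b\notin X_s$. So one pair $(a,b)$ has these properties for at least an eighth of the remaining vertices. Fix this pair, and let $U$ be the set of those vertices. It suffices to show that $|U|=O(M\sqrt n/\Delta)$.

For $s\in U$, put $r_s=|N(b)\cap X_s|$. Let $\phi_s$ be the number of edges of its cut that have an end in $K^*$. We record four facts.

**(F1)** *Every subfamily of the sets $X_s$ has at most $h/\Delta$ maximal members.*

With the tree rooted at $b$, these sets are rooted subtrees. Distinct maximal members are disjoint, and each contains at least $\Delta$ vertices of $K^*$.

**(F2)** *We have $\lambda_{X_s\cup\{a,b\}}(s,\{a,b\})\ge2r_s-1$ and $\lambda_{X_s\cup K^*}(s,K^*)\ge\phi_s\ge hr_s/4$.*

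Write $X=X_s$ and $\bar X=P^*\setminus X$, and let $e(\cdot,\cdot)$ count the edges between two sets. For $s\in S\subseteq X$, minimality of the cut gives
$$e(S,X\setminus S)\ge e(X\setminus S,\bar X).\tag{4}$$
Let $K'\subseteq K^*$ be disjoint from $S$. By (4), the boundary of $S$ in $G[X\cup K']$ has size at least $e(X\setminus S,\bar X)+e(S,K'\cap\bar X)$. This sum counts every cut edge with an end in $K'$.

Each high vertex lies on at least $r_s$ cut edges, and at most one edge joins $a$ to $b$. Taking $K'=\{a,b\}$ and $K'=K^*$ proves (F2).

**(F3)** *We have $\lambda_{X_s+b}(s,K)>r_s$.*

If $s\in S\subseteq X\setminus K$, then $S$ has no edge to $k$. Since $\{s,t\}$ is vital, inequality (4) is strict. Hence $e(S,X\setminus S)+e(S,b)>e(X,b)=r_s$.

**(F4)** *If $r_s\ge210$, then $\mathrm{Greedy}(s,\{a,b\},1)$ succeeds, and $s$ has at least $hr_s/32$ neighbors in $W$.*

For this call, heavy contacts are adjacent to $b$, so $X_s$ contains at most $r_s$ of them. Since $2r_s-1\ge r_s+16$, Lemma 2(b) applies.

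The two bounds in (F2) give $s$ at least $r_s-3$ and at least $hr_s/4-h-r_s$ neighbors in $W$. The first suffices when $h<16$, and the second when $h\ge16$.

### A.3 Counting Endpoints

We divide $U$ into four cases and bound each by $O(M\sqrt n/\Delta)$.

**Case 1: $r_s<210$.** Take the candidate in the second family with $R=N(b)\cap X_s$. It contains $X_s+b$, and $b$ has degree $r_s$ in it. By (F3), it makes $\{s,b\}$ vital. By (F1), at most $2^{210}h/\Delta$ different sets $R$ arise. Each accounts for at most $M$ vertices, and $h\le\sqrt n$.

**Case 2: $r_s\ge210$ and $s\in N(b)$.** Suppose there are $u\ge1$ such vertices. Each lies in $N(b)\cap X_s$, so by (F1) at most $h\rho$ of them have $r_s\le\rho$. Take $\rho=u/(2h)$. By (F4), at least $u/2$ of them have at least $\lceil u/64\rceil$ neighbors in $W$.

Apply Lemma 5(b) to neighbor sets of exactly this size, and put $\theta=u^2/(8192n)$. Some $s$ shares at least $\theta$ neighbors in $W$ with each of at least $\theta$ of these vertices, counting itself.

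If $q=\lfloor\theta\rfloor-20$ is positive, take the set $R$ of the second form in the third family, with this $s$ and $q$. Lemma 3 with $Y=R$ gives $M\ge q$. In either event $\theta\le M+21$, so $u=O(\sqrt{nM})$. This is $O(M\sqrt n/\Delta)$ because $M\ge\Delta^2$.

**Case 3: $r_s\ge210$, $s\in W$ and $hr_s\le2000\sqrt n$.** Take $2r_s-1$ paths from (F2) and stop each at its first vertex in $(N(b)\cap X_s)+a$. All their earlier vertices lie in $W$.

If two paths end at $a$, the candidate $W\cup\{a,b\}$ makes $\{s,b\}$ vital. This accounts for at most $M$ vertices. For every other $s$, at least $2r_s-2$ paths end in $(N(b)\cap X_s)-a$.

Call $s$ *concentrated* if some vertex receives at least $21$ of these paths, and *diffuse* otherwise. If $s$ is diffuse, the number of vertices receiving at least two paths is at least $(r_s-2)/19\ge r_s/21\ge10$.

Group the vertices by the ranges $\rho\le r_s<2\rho$, for $\rho=210,420,840,\ldots$. Within a group, fix a maximal set $X$ among the $X_s$, and consider the members with $X_s\subseteq X$. Their paths end in the set $B=(N(b)\cap X)-a$, which has fewer than $2\rho$ elements.

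For $x\in B$, let $Y$ consist of $x$ and the members that send at least $21$ paths to $x$. If there are such members, (1) and (F4) let us apply Lemma 3 with $R=\{x\}$, giving $|Y|\le M$. So at most $2\rho M$ members are concentrated.

If there are diffuse members, choose a uniformly random five-element set $R\subseteq B$. A given diffuse member sends at least two paths to each element of $R$ with probability at least
$$\left(\frac{\rho/21-4}{2\rho}\right)^5\ge84^{-5}.$$
By Lemma 4, each $R$ serves at most $M$ members in this way. So at most $84^5M$ members are diffuse.

By (F1), the group has $O(M\rho h/\Delta)$ vertices. The sum over $\rho\le2000\sqrt n/h$ is geometric and totals $O(M\sqrt n/\Delta)$.

**Case 4: $r_s\ge210$, $s\in W$ and $hr_s>2000\sqrt n$.** By (F4), these vertices have degree at least $60\sqrt n$ in $G[W]$. Lemma 5(a) divides them into at most $\sqrt n$ classes, each pairwise joined by at least $15\sqrt n$ edge-disjoint paths in $G[W]$.

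If $\Delta=1$, Lemma 3 with $R=\emptyset$ bounds each class by $M$, as required. Suppose then that $\Delta\ge2$, and put $D=\Delta-1\ge\Delta/2$.

We first check that $\mathrm{Greedy}(s,K,D)$ succeeds. By (3), its threshold satisfies $T\le8\sqrt n+1$. A heavy contact has at most $\Delta-2$ non-neighbors in $K$, so it has at least two neighbors in $K^*\setminus X_s$. Thus $X_s$ contains at most $\phi_s/2$ heavy contacts. Since $\phi_s/2\ge250\sqrt n\ge T$, Lemma 2(b) applies by (F2).

Call $c\in K$ *close* to $s$ if $c$ has at least two neighbors in $Z(s)$. In that event $\lambda_{W+c}(s,c)\ge2$. The candidate in the second family with $R=\{c\}\cap N(b)$ then makes $\{s,b\}$ vital. So each $c$ is close to at most $M$ of our vertices. It follows that at most
$$4dM/D\le8M\sqrt n/\Delta$$
of our vertices have $D/4$ or more close vertices. This bounds the total size of the classes that consist only of such vertices.

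Every other class $Y$ contains some $s$ with fewer than $D/4$ close vertices. Consider the candidate $P=Z(s)\cup\mathrm{Greedy}(s,K,D)$. At least $D/4$ of the vertices $c$ given by Lemma 2(a) are not close to $s$. Adding $Z(s)$ raises each of their degrees by at most one, so
$$\deg_P(c)<\lambda_P(s,K),\qquad\deg_P(c)\le T+d+1<15\sqrt n.$$

The class $Y$ lies in $Z(s)$, as do all paths of $G[W]$ between its members. By (1) and Lemma 1, each $y\in Y$ forms a vital pair with each such $c$. Therefore $|Y|\le4M/D\le8M/\Delta$. There are at most $\sqrt n$ classes, which completes this case and proves the claim. ∎

## Appendix B. Proof of Theorem 2

A *gadget* is a simple graph $J$ with four distinct terminals $p_1,p_2,p_a,p_b$. We write $|J|$ for its number of vertices. It is *linked* if it has two vertex-disjoint paths from $\{p_1,p_2\}$ to $\{p_a,p_b\}$ with no edge between them.

Deciding whether a graph has an induced cycle through two given nonadjacent vertices $x,y$ of degree two is NP-complete [5; 15, Section 2]. Subdivide both edges at $x$, delete $x$ and $y$, and use their neighbors as the two terminal pairs. This shows that deciding whether a gadget is linked is NP-complete.

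Let $G_0$ be a graph, possibly with integer capacities. Distinguish two vertices $z_1,z_2$ and a set of other vertices called *hubs*. Form a VIMAX instance from the disjoint union of $G_0$ and $J$ by adding vertices $k,a,b$ and the unit edges
$$ka,\quad kb,\quad ap_a,\quad bp_b,\quad z_1p_1,\quad z_2p_2.$$
Also join both $a$ and $b$ to every hub by unit edges. Here $d=2$, so the value of a retained set is its number of vital pairs.

**Lemma 6.** *If $J$ is not linked, no retained set has a vital pair with both vertices in $G_0$.*

*Proof.* Let $P$ be a retained set and let $s,t\in P$ lie in $G_0$. We may assume $a,b\in P$. It suffices to find a minimum $s$–$t$ cut of $G[P]$ with $a$ and $b$ on the same side.

Take a minimum cut that separates them. Its *gadget cost* is the number of its edges with an end in $J$. Consider two modifications: move $a$ to the side of $b$, or move $b$ to the side of $a$. In each, reassign the retained vertices of $J$ to minimize the gadget cost.

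The two modifications change the number of cut edges between $\{a,b\}$ and the hubs by opposite amounts. Each raises the gadget cost by at most one. We show that one of them does not raise it. The two changes in cut size then sum to at most one, so one modified cut is again minimum.

- Suppose $z_1$ and $z_2$ are not both retained and on opposite sides. One modification puts all outside neighbors of $J$ on the same side, making the gadget cost zero.
- Suppose they are on opposite sides and the gadget cost is positive. After either modification, three of the four outside neighbors share a side, so the gadget cost is at most one.
- Suppose they are on opposite sides and the gadget cost is zero. Then no edge joins the two retained parts of $J$. Since $J$ is not linked, one of $a,b$, say $a$, has no retained path through $J$ to the $z_i$ on its side. Move $a$ together with the retained component of $J$ containing $p_a$, if there is one. The gadget cost stays zero. ∎

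To prove Theorem 2, let $G_0$ consist of two stars with centers $z_1,z_2$ and $N=|J|^{\lceil2/\varepsilon\rceil}$ leaves each. There are no hubs, and $n=\Theta(N)$.

If $J$ is linked, retain the stars, $a$, $b$ and the two paths. The stars are then connected only through $k$, so the value is at least $N^2$. Otherwise Lemma 6 bounds every value by $(|J|+2)n$. The ratio between these bounds is $\Omega(n^{1-\varepsilon/2})$. ∎

## Appendix C. Proof of Theorem 3

We first turn a formula into a bipartite graph. We use the Kővári–Sós–Turán theorem [8] in the following form: a $K_{\tau,\tau}$-free bipartite graph with at least $m$ vertices on each side has edge density at most $(\tau/m)^{1/\tau}+\tau/m$.

**Lemma 7.** *For each $0<\gamma<1$ there is $\eta>0$ with the following property, for all large $j$ and all $C$ large in terms of $j$. A randomized reduction running in time $2^{O(\sqrt\nu)}$ maps a $j$-AND formula with $\nu$ variables and $C\nu$ clauses to a bipartite graph $\Gamma$ with $N=2^{\Theta(\sqrt\nu)}$ vertices on each side. With probability $1-o(1)$:*

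*(i) if the formula has value at least $2^{-\eta j}$, then $\Gamma$ contains $K_{q,q}$ for $q=\lceil N^{1-\gamma}\rceil$;*

*(ii) if the formula is random, then its value is below $2^{-\eta j}$, and any two sets of at least $N^\gamma$ vertices on opposite sides of $\Gamma$ span density less than $1/10$.*

*Proof.* Set
$$\beta=2^{-4/\gamma},\quad\eta=\frac{\gamma\beta}8,\quad\ell=\left\lceil6\sqrt{\nu/\gamma}\right\rceil,\quad N=2^\ell,\quad\tau=\left\lceil\frac{3\nu}\ell\right\rceil,$$
and assume $j\ge3/\beta$. A clause is *compatible* with a set $L$ of literals if it contains the negation of no member of $L$.

Each left vertex is a list of $\lceil\gamma\ell/2\rceil$ random literals. Each right vertex is a list of $\lceil2\ell/(\beta j)\rceil$ random clauses of the formula. All choices are independent and uniform. Join a left and a right vertex when every clause of the right vertex is compatible with the literals of the left one.

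For (i), fix an assignment attaining the value. A left vertex lists only true literals with probability at least $N^{-\gamma/2}/2$. A right vertex lists only satisfied clauses with probability at least $2^{-\eta j}N^{-\gamma/4}$. These vertices form a biclique, and Chernoff's bound gives the required size.

For (ii), call $L$ *large* if $|L|\ge2\beta\nu$. A random clause is compatible with a fixed large set with probability at most $e^{-\beta j}$. Apply Chernoff's bound and a union bound over the $4^\nu$ sets of literals. For large $C$, with probability $1-o(1)$, every large set is compatible with at most a $2e^{-\beta j}\le2^{-\beta j}$ fraction of the clauses. Fix a formula with this property. The true literals of any assignment form a large set, so the formula has value at most $2^{-\beta j}<2^{-\eta j}$.

A set that is not large contains all literals of a given left vertex with probability at most $\beta^{\gamma\ell/2}=N^{-2}$. A large set is compatible with all clauses of a given right vertex with probability at most $N^{-2}$. The probability that some set has the relevant property for $\tau$ vertices is at most
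$$4^\nu N^\tau N^{-2\tau}\le2^{-\nu}.$$

A copy of $K_{\tau,\tau}$ would give such a set, namely the union of its left vertices. So $\Gamma$ is $K_{\tau,\tau}$-free with probability $1-o(1)$. The densities in (ii) are then at most $2\cdot2^{-\gamma\ell/\tau}+o(1)$. Since $\gamma\ell/\tau\to12$, this is below $1/10$. ∎

**The instance.** Having value at least $2^{-\eta j}$ is an NP property. From the formula we can therefore build, in polynomial time, a gadget $J$ that is linked exactly when this property holds. In particular, $|J|=N^{o(1)}$.

Build $G_0$ from two disjoint copies of $\Gamma$, whose $4N$ vertices are the hubs:

- Replace each edge of each copy by five paths of length two.
- Place each hub in its own clique of $4N+2$ vertices, the other members of which are new.
- Join a new vertex $z_i$ to every hub of copy $i$, for $i=1,2$.

Attach $J,a,b,k$ as in Appendix B. The resulting graph is simple and has $n=\Theta(N^2)$ vertices.

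**Formulas of high value.** Suppose $J$ is linked and $\Gamma$ contains $K_{q,q}$. In each copy, retain this biclique with its subdivision vertices and cliques. Also retain $z_1,z_2,a,b$ and the two paths in $J$. By symmetry, assume the paths connect $z_1$ to $a$ and $z_2$ to $b$.

Without $k$, the set consisting of the first copy, $z_1$, its path and $a$ has exactly $4q$ boundary edges.

With $k$, consider a cut of size at most $4q$. It cannot separate two clique vertices of the same copy, because each clique is $(4N+1)$-edge-connected and any two retained hubs of a copy are joined by $5q$ edge-disjoint paths. Suppose it separates the two copies. Then it contains $2q$ edges from $a$ to hubs and $2q$ edges from $b$ to hubs. It also contains an edge of the route through $z_1,a,k,b,z_2$ that uses the two gadget paths. This is a contradiction.

Hence every pair of retained clique vertices from different copies is vital. The optimum is at least
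$$\bigl(2q(4N+2)\bigr)^2\ge N^{4-2\gamma}.\tag{5}$$

**Random formulas.** Suppose the conclusions of Lemma 7(ii) hold, so that $J$ is not linked. Take any retained set, and let $r$ be its number of hubs. By Lemma 6, every vital pair has an endpoint in $J\cup\{a,b\}$.

A minimum cut for a vital pair, taken without $k$, separates $a$ from $b$. It therefore has at least $r$ edges. With $k$, the pair is joined by at least $r+1$ edge-disjoint paths. A subdivision vertex has degree at most $r$, so it belongs to no vital pair.

Suppose a vertex in the clique of a hub $x$ belongs to a vital pair. Then $x$ is retained, and at least $r+1$ edges leave its clique. If $g(x)$ is the number of retained hubs adjacent to $x$ in its copy of $\Gamma$, this says
$$5g(x)+3\ge r+1.$$
Call a retained hub *busy* if it satisfies this inequality.

There are at most $10N^\gamma$ busy hubs. This is clear if $r\le10N^\gamma$. Otherwise each busy hub has $g(x)\ge r/10\ge N^\gamma$. If one side of one copy held at least $N^\gamma$ busy hubs, they would span density at least $1/10$ with the retained hubs on the opposite side. That contradicts Lemma 7(ii).

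So only $O(N^{1+\gamma})$ vertices of $G_0$ belong to vital pairs. The optimum is at most
$$O\bigl(|J|N^{1+\gamma}+|J|^2\bigr)=N^{1+\gamma+o(1)}.\tag{6}$$

**Conclusion.** The ratio of (5) to (6) is $n^{3/2-3\gamma/2-o(1)}$. Choose $\gamma<\varepsilon/3$. Running an $n^{3/2-\varepsilon}$-approximation and evaluating its output would distinguish the two kinds of formula in time $2^{O(\sqrt\nu)}$. This contradicts Hypothesis R and proves (a).

For (b), omit the cliques, and give each edge of $\Gamma$ capacity $5$ instead of replacing it by five paths. Now $n=\Theta(N)$. The same cut arguments, with each clique reduced to its hub, give an optimum of at least $4q^2$ for formulas of high value and at most $N^{\gamma+o(1)}$ for random formulas. The ratio is $n^{2-3\gamma-o(1)}$, which proves (b). ∎
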